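# Optimal Self-Concordant Barriers for Maximum Flow and Network Location Problems via Siegel Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the capacity constraints of a flow problem with a totally unimodular $d\times m$ matrix of rank $d$ can be replaced by one $d\times d$ matrix inequality without changing the set of feasible right-hand sides. The barrier of this inequality is explicit, has parameter $d$, and induces an optimal barrier for that set. The flows may be vectors of any dimension, with Euclidean capacity constraints. For every other matrix of full row rank we find the exact worst-case error of the inequality. A dual construction gives an optimal barrier, with parameter $n+1$, for the epigraph of a positively weighted sum of Euclidean distances among $n$ free points and any number of fixed points, provided that each free point is connected to a fixed one. For the Fermat-Weber problem the parameter is 2 in every dimension. All these barriers come from lifts over homogeneous cones. Ordinary path following then finds a $(1+\varepsilon)$-approximate minimum cut between two nodes of an undirected $n$-node graph in $O(\sqrt n\log(n/\varepsilon))$ Newton steps, and a $(1+\varepsilon)$-approximate geometric median in $O(\log(1/\varepsilon))$ Newton steps.

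**Key words.** Optimal self-concordant barrier, homogeneous cone, Siegel cone, totally unimodular matrix, maximum flow, sum of norms, geometric median.

## 1. Introduction

This paper constructs explicit optimal barriers for two classical families of convex problems. Güler and Tunçel [1] build optimal barriers for homogeneous cones by the Siegel cone construction, and Shevchenko [2] does the same for the dual construction of Rothaus [3]. One step of either recursion raises the barrier parameter by one, however many variables it adds. We show that on a network a single step can absorb the constraints of all the edges, even though the resulting sets need not be homogeneous.

Consider the primal-dual pair

$$
\begin{aligned}
\max\ & \mu\\
\text{s.t. } & Af=\mu b \qquad\qquad \text{(P)}\\
& |f_e|\le w_e,\ \ e=1,\dots,m
\end{aligned}
\qquad\qquad
\begin{aligned}
\min\ & h(y):=\sum_{e=1}^m w_e\,|y^Ta_e|\\
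\text{s.t. } & \langle b,y\rangle=1 \qquad\qquad \text{(D)}
\end{aligned}
$$

where $A\in\mathbb R^{d\times m}$ has rank $d$ and nonzero columns $a_e$, the capacities $w_e$ are positive, and $b,y\in\mathbb R^{d\times k}$ with $b\ne0$. The matrix $f\in\mathbb R^{m\times k}$ has rows $f_e^T$, and $|\cdot|$ is the Euclidean norm. The set of feasible right-hand sides is

$$
Z:=\{Af:\ |f_e|\le w_e \text{ for all } e\},
$$

and $h$ is its support function. Recall that $A$ is *totally unimodular* if all its minors are $0$ or $\pm1$. For the incidence matrix of a graph and $k=1$, the pair includes the maximum flow and minimum cut problems.

Our second family is the *network location problem*. Here the nodes of a graph are free points $x_1,\dots,x_n\in\mathbb R^k$ and fixed points $p_1,\dots,p_q\in\mathbb R^k$, and we minimize

$$
G(x):=\sum_e w_e\,|z_e(x)|,\qquad w_e>0. \tag{1}
$$

In this sum $z_e(x)=x_i-x_j$ for an edge joining two free points, and $z_e(x)=x_i-p_l$ for an edge joining a free point to a fixed one. We always assume that every free point is connected by a path to a fixed point. The case $n=1$ is the Fermat-Weber, or geometric median, problem.

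**Definition 1.1.** Let $Q$ be an open convex set without straight lines. A smooth convex function $F:Q\to\mathbb R$ is a *$\theta$-barrier* for $Q$ if it tends to infinity at $\partial Q$ and

$$
|D^3F(x)[u,u,u]|\le2\big(D^2F(x)[u,u]\big)^{3/2},\qquad (DF(x)[u])^2\le\theta\,D^2F(x)[u,u]
$$

for all $x\in Q$ and all $u$. It is *optimal* if $Q$ has no barrier with a smaller parameter. It is *$\theta$-normal* if $Q$ is a cone and $F(tx)=F(x)-\theta\log t$ for $t>0$.

Throughout, a *cone* is nonempty, open, convex and free of lines. It is *homogeneous* if its linear automorphisms act transitively on it. The *rank* of a homogeneous cone is the number of Siegel steps that build it, counting the initial half-line. The rank equals the least parameter of a normal barrier, and is the same for the dual cone [1].

**Definition 1.2.** A cone $K$ has a *homogeneous lift of rank $\rho$* if $K=\pi(H\cap E)$, where $H$ is a homogeneous cone of rank $\rho$, $E$ is a linear subspace, and the linear map $\pi$ vanishes at no nonzero point of $\overline H\cap E$.

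This is a cone lift in the sense of [4], with bounded fibers, measured by rank instead of dimension.

Path-following methods need $O(\sqrt\theta)$ Newton steps to halve the optimality gap [5, 6]. The usual formulations of (P), (D) and (1) have one second-order cone per edge, so that $\theta$ is of the order of the number of edges [7, 8]. The universal and entropic barriers have parameter at most the dimension [9, 10], which is $dk$ for $Z$, but they are defined through integrals. For $k=1$, Lee and Sidford [11, 12] reach $\sqrt d$ iterations up to logarithmic factors for all linear programs. Their barrier is defined by Lewis weights and has parameter $O(d\log^5m)$; see [13] for a matrix version. For the geometric median, Cohen, Lee, Miller, Pachocki and Sidford [14] avoid a polynomial number of iterations by an analysis of the central path that is special to that problem.

In Section 3, we prove that if $A$ is totally unimodular, then $Z$ does not change when the $m$ capacity constraints are replaced by

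$$
L(f):=\sum_{e=1}^m\Big(w_e-\frac{|f_e|^2}{w_e}\Big)a_ea_e^T\succeq0. \tag{2}
$$

The function $-\log\det L(f)$ is a $d$-barrier, and $d$ is the optimal parameter of $Z$ for every $m$ and $k$. We also determine the worst-case error of (2) for an arbitrary $A$. In Section 4, we use the dual Siegel construction to show that the optimal parameter of the epigraph of (1) is $n+1$, again with an explicit barrier in lifted variables. These parameters can be far below both the number of edges and the dimension. To our knowledge, even the existence of such barriers was not known for vector-valued problems. Section 5 contains applications.

Several ingredients are classical. The inequality $2|z|\le r+|z|^2/r$ underlies the reweighting method of Weiszfeld [15]. We take the weights $r$ to be squared Euclidean distances, using Schoenberg's embedding [16], as is done in semidefinite relaxations of cut problems [17]. The identity $|\zeta|=\zeta^2$ on $\{0,\pm1\}$ plays the same role here as in the theory of two-level polytopes [18]. The new point is that these weights can be made variables of a homogeneous cone of small rank with no loss of exactness.

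Our bounds count Newton steps. Each step solves a dense linear system, and we do not improve the running times of [14] or [19]. Inequality (2) yields the optimal value of (P) and a solution of (D), but not a flow that obeys each capacity. It also does not give parameter $O(d)$ in the presence of arbitrary arc costs.

## 2. Lifts over Siegel Cones and Their Barriers

We begin with the known results that we use, and then prove two lemmas on barrier parameters.

Let $K$ be a homogeneous cone and $B$ a symmetric bilinear map with $B(u,u)\in\overline K\setminus\{0\}$ for $u\ne0$. The map $B$ is *homogeneous* if there is a transitive group $\mathcal G$ of automorphisms of $K$ such that each $g\in\mathcal G$ satisfies $gB(u,v)=B(\bar gu,\bar gv)$ for some linear $\bar g$. Define $U(Y)$ by $\langle U(Y)u,v\rangle=\langle B(u,v),Y\rangle$, and write $F^*(Y)=\sup_X\{-\langle X,Y\rangle-F(X)\}$.

**Theorem 2.1.** *([1]; [2], Theorems 2.1, 3.1 and 3.3) Let $K$ have rank $\rho$, let $B$ be homogeneous, and let $F_K$ be a $\rho$-normal barrier that is $\mathcal G$-invariant up to additive constants. Then the Siegel cone and its dual,*

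$$
\{(X,u,\tau):\tau>0,\ \tau X-B(u,u)\in K\},\qquad \{(Y,v,s):Y\in K^*,\ s>\langle U(Y)^{-1}v,v\rangle\},
$$

*are homogeneous of rank $\rho+1$. They have the $(\rho+1)$-normal barriers*

$$
F_K(X-B(u,u)/\tau)-\log\tau,\qquad F_K^*(Y)-\log\big(s-\langle U(Y)^{-1}v,v\rangle\big).
$$

Let $S^d_{++}$ be the cone of positive definite $d\times d$ matrices. Applying the theorem to it gives the cone

$$
M_{d,p}:=\{(X,u,\tau)\in S^d\times\mathbb R^{p\times d}\times\mathbb R:\ \tau>0,\ \tau X-u^Tu\succ0\}
$$

of rank $d+1$, with the normal barrier

$$
-\log\det(X-u^Tu/\tau)-\log\tau. \tag{3}
$$

A $\theta$-barrier remains a $\theta$-barrier on any affine subspace that meets its domain. If the kernel of a surjective linear map $\pi$ contains no nonzero recession direction of $\overline Q$, then $\min\{F(x):\pi x=y\}$ is a $\theta$-barrier for $\pi Q$ ([5], Sections 2.3 and 5.1). Consequently, a homogeneous lift of rank $\rho$ gives a $\rho$-normal barrier. Lifts pass to sections of $K$, and to images of $K$ under linear maps that vanish at no nonzero point of $\overline K$.

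Put $\|u\|_x=(D^2F(x)[u,u])^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. Every $\theta$-barrier has the following properties ([6], Chapter 4):

(i) $x+u\in Q$ whenever $\|u\|_x<1$;

(ii) $DF(x)[y-x]\le\theta$ for all $y\in\overline Q$;

(iii) $DF(x+u)[u]-DF(x)[u]\ge\|u\|_x^2/(1+\|u\|_x)$ whenever $x+u\in Q$.

**Lemma 2.1.** *Let $F$ be a $\theta$-normal barrier for a cone $K$, and let the linear function $\ell$ be positive on $K$. Then $F$ is a $(\theta-1)$-barrier on $K\cap\{\ell=1\}$.*

*Proof.* In the inner product given by $D^2F(x)$, the gradient of $F$ at $x$ is $-x$, and $\|x\|_x^2=\theta$. The orthogonal projection of $x$ onto $\ker\ell$ has squared length $\theta-(\ell(x)/\|\ell\|_x^*)^2$. By (i), $\|\ell\|_x^*\le\ell(x)$. □

The next lemma is a version of Proposition 2.3.6 in [5] that does not require a simple vertex.

**Lemma 2.2.** *Let $Q\subset\mathbb R^d$ be open and convex, and let $v\in\partial Q$. Suppose that the tangent cone $T$, the closure of $\bigcup_{\lambda>0}\lambda(Q-v)$, is polyhedral and contains no line. Then every $\theta$-barrier for $Q$ has $\theta\ge d$.*

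*Proof.* Take faces $\{0\}=T_0\subset T_1\subset\dots\subset T_d=T$ with $\dim T_i=i$, and vectors $h_i\in T_i\setminus T_{i-1}$. Take linear functions $\ell_i\ge0$ on $T$ whose zero set in $T$ is $T_{i-1}$.

Fix $\varepsilon,s>0$. Put $g_i=\delta\varepsilon^ih_i$ and $x=v+\sum_ig_i$. The $h_i$ are linearly independent, so for small $\delta>0$ the points $x$ and $x+2sg_i$ lie in $Q$. Since $\ell_i(\cdot-v)$ is positive on $Q$, property (i) gives

$$
\|g_i\|_x\ge\gamma_i:=\frac{\ell_i(g_i)}{\ell_i(x-v)}=\frac{\varepsilon^i\ell_i(h_i)}{\sum_{j\ge i}\varepsilon^j\ell_i(h_j)},
$$

and $\gamma_i\to1$ as $\varepsilon\to0$. By (ii), $DF(x+sg_i)[sg_i]\le\theta$. Combining this with (iii), and then using (ii) at $x$, we obtain

$$
\theta\ge DF(x)[v-x]=-\sum_iDF(x)[g_i]\ge\sum_{i=1}^d\Big(\frac{s\gamma_i^2}{1+s\gamma_i}-\frac\theta s\Big).
$$

Let $\varepsilon\to0$ and then $s\to\infty$. □

Finally, we record the standard path-following estimates. For a linear function $c$ and $\lambda>0$, call $x$ *$\lambda$-central* if $\|\lambda c+DF(x)\|_x^*\le1/9$.

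**Lemma 2.3.** *([6], Chapter 4) Let $F$ be a $\theta$-barrier for $Q$ with $\theta\ge1$.*

*(a) If $x$ is $\lambda$-central, then $c(x)-\inf_Qc\le2\theta/\lambda$.*

*(b) From a $\lambda$-central point, one Newton step gives a $\lambda'$-central point, where $\lambda'=(1+1/(10\sqrt\theta))\lambda$.*

*(c) If the value of $\lambda c+F$ at $x$ is within 1 of its infimum, then $O(1)$ damped Newton steps from $x$ give a $\lambda$-central point.*

The constants in (b) work because the Newton decrement for $\lambda'$ is at most $2/9$, and a Newton step reduces a decrement $\delta$ to at most $\delta^2/(1-\delta)^2$.

## 3. The Primal Construction: Flows with a Totally Unimodular Matrix

This section contains the results on problem (P). We first treat an arbitrary matrix $A$.

A nonzero vector $\zeta=A^Tx$ is *elementary* if its support is minimal among the nonzero vectors of this form. The columns $a_e$ with $\zeta_e=0$ then span the hyperplane $x^\perp$. Up to scaling, there are finitely many elementary vectors. The *circuit imbalance* $\kappa$ is the largest ratio $|\zeta_e|/|\zeta_{e'}|$ of two nonzero entries of an elementary vector.

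The entries of an elementary vector are proportional to $d\times d$ minors of $A$. Hence $\kappa=1$ if $A$ is totally unimodular. Conversely, if $\kappa=1$, then $A$ has the row space of a totally unimodular matrix; see [20].

**Theorem 3.1.** *The set $R:=\{f:L(f)\succ0\}$ is bounded and convex, and*

$$
F(f):=-\log\det L(f)
$$

*is a $d$-barrier for it. Moreover,*

$$
Z\ \subseteq\ \{Af:L(f)\succeq0\}\ \subseteq\ \frac{\kappa+1}{2\sqrt\kappa}\,Z. \tag{4}
$$

*For each $A$ and $k$, no smaller factor is valid for all capacities $w$. In particular, (2) describes $Z$ exactly for all $w$ if and only if $\kappa=1$.*

The proof rests on the following lemma.

**Lemma 3.1.** *For every $y\in\mathbb R^{d\times k}$ there is a matrix $Y\succeq0$ such that*

$$
\kappa^{-1/2}\,|y^Ta_e|\le a_e^TYa_e\le\kappa^{1/2}\,|y^Ta_e|\qquad\text{for all }e. \tag{21}
$$

*Proof.* Let $\mathcal C\subset\mathbb R^m$ consist of the nonnegative combinations of the vectors $(|\zeta_e|)_e$, with $\zeta$ elementary. This set is finitely generated, hence closed.

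Every vector of a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign [21]. Therefore $(|x^Ta_e|)_e\in\mathcal C$ for every $x\in\mathbb R^d$. Let $\sigma$ be the rotation-invariant measure on the unit sphere of $\mathbb R^k$, scaled so that

$$
\int|\langle\xi,z\rangle|\,d\sigma(\xi)=|z|\qquad\text{for all }z\in\mathbb R^k. \tag{5}
$$

Taking $x=y\xi$ and integrating, we find that $(|y^Ta_e|)_e\in\mathcal C$.

The required inequalities are preserved under nonnegative combinations, so it remains to treat a generator $\zeta=A^Tx$. Let $\zeta_-$ and $\zeta_+$ be the smallest and largest nonzero values of $|\zeta_e|$, and put $Y=xx^T/\sqrt{\zeta_-\zeta_+}$. Then $a_e^TYa_e=\zeta_e^2/\sqrt{\zeta_-\zeta_+}$, which lies between $\kappa^{-1/2}|\zeta_e|$ and $\kappa^{1/2}|\zeta_e|$. □

We can now prove Theorem 3.1.

*Proof.* Let $u(f)\in\mathbb R^{mk\times d}$ be the matrix with blocks $f_ea_e^T/\sqrt{w_e}$. Then

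$$
L(f)=L(0)-u(f)^Tu(f),\qquad L(0)\succ0.
$$

The map $u$ is injective, so $R$ is a bounded affine section of $M_{d,mk}$ inside the hyperplane $\tau=1$. The function $F$ is the restriction of (3), and it is a $d$-barrier by Lemma 2.1. Since $L(sf)=(1-s^2)L(0)+s^2L(f)$, we have $\overline R=\{f:L(f)\succeq0\}$.

The first inclusion in (4) is clear. For the second, let $L(f)\succeq0$ and fix $y$. Put $z_e=y^Ta_e$ and $r_e=a_e^TYa_e$, with $Y$ from Lemma 3.1. Note that $r_e=0$ exactly when $z_e=0$; we omit these indices from the sums below. The inequality $\operatorname{Tr}(YL(f))\ge0$ reads

$$
\sum_er_e|f_e|^2/w_e\le\sum_er_ew_e.
$$

Therefore,

$$
\begin{aligned}
\langle y,Af\rangle=\sum_e\langle z_e,f_e\rangle
&\le\frac12\sum_e\Big(\frac{r_e|f_e|^2}{w_e}+\frac{w_e|z_e|^2}{r_e}\Big)\\
&\le\frac12\sum_ew_e\Big(r_e+\frac{|z_e|^2}{r_e}\Big)
\le\frac{\kappa^{1/2}+\kappa^{-1/2}}2\,h(y).
\end{aligned}
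$$

As $h$ is the support function of the compact convex set $Z$, this proves (4).

It remains to show that the factor is sharp when $\kappa>1$. After renumbering, there is an elementary vector $\zeta=A^Tx$ with $|\zeta_1|=\kappa$ and $|\zeta_2|=1$. Let $S$ be its support. Put $w_1=1$, $w_2=\kappa$, and $w_e=\delta$ on the rest of $S$. Choose $\lambda>0$ with

$$
\lambda^2\sum_{e\in S}w_e<\sum_{e\in S}w_e\zeta_e^2,
$$

and a unit vector $\xi\in\mathbb R^k$. Set $f_e=(\lambda w_e/\zeta_e)\xi$ on $S$ and $f_e=0$ elsewhere. Then $x^TL(f)x>0$, whatever the capacities outside $S$.

The columns outside $S$ span $x^\perp$. Hence $L(f)\succ0$ if their capacities are large enough. For $y=x\xi^T$ we get

$$
\frac{\langle y,Af\rangle}{h(y)}=\frac{\lambda\sum_{e\in S}w_e}{\sum_{e\in S}w_e|\zeta_e|}.
$$

As $\delta\to0$ we may let $\lambda\to\sqrt\kappa$, and the ratio tends to $(\kappa+1)/(2\sqrt\kappa)$. □

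**Theorem 3.2.** *Let $A$ be totally unimodular. Then*

$$
\Phi(b):=\min\{-\log\det L(f):\ f\in R,\ Af=b\}
$$

*is an optimal barrier for $\operatorname{int}Z$, with parameter $d$. The cone $\{(b,\tau):\tau>0,\ b\in\tau\operatorname{int}Z\}$ has a homogeneous lift of rank $d+1$ and none of smaller rank.*

*Proof.* By Theorem 3.1, $A\overline R=Z$. Since $R$ is open and convex and $A$ is surjective, $AR=\operatorname{int}Z$. As $R$ is bounded, $\Phi$ is a $d$-barrier.

Intersect $Z$ with the subspace of matrices whose last $k-1$ columns vanish. The result is the set $Z$ for $k=1$, which is a $d$-dimensional polytope with the origin in its interior. Lemma 2.2, applied at a vertex, shows that every barrier for $\operatorname{int}Z$ has parameter at least $d$.

For the lift, intersect $M_{d,mk}$ with the subspace of triples $(\tau L(0),u(f),\tau)$ and map such a triple to $(Af,\tau)$. On the closed cone, $\tau=0$ forces $u(f)=0$, as Definition 1.2 requires. Conversely, a lift of rank $\rho$ gives a $(\rho-1)$-barrier for $\operatorname{int}Z$ by Lemma 2.1, so $\rho\ge d+1$. □

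**Corollary 3.1.** *Let $A$ be totally unimodular, let $\mu^*$ be the common optimal value of (P) and (D), and let $0<\varepsilon\le1/2$. Path following with $F$, started at $f=0$, finds a feasible $y$ for (D) with $h(y)\le(1+\varepsilon)\mu^*$ in $O(\sqrt d\log(d/\varepsilon))$ Newton steps. The implied constant is absolute.*

*Proof.* On the subspace $E=\{f:Af\in\mathbb Rb\}$, define $\mu(f)$ by $Af=\mu(f)b$. By Theorem 3.1, the supremum of $\mu$ on $R\cap E$ is $\mu^*$. We apply Lemma 2.3 on $R\cap E$ with $c=-\mu$.

Since $F$ is even, $DF(0)=0$. Hence the origin is $\lambda_0$-central for $\lambda_0=1/(9\|\mu\|_0^*)$, and $\|\mu\|_0^*\le\mu^*$ by (i). After $O(\sqrt d\log(d/\varepsilon))$ steps we reach a $\lambda$-central point $f$ with $\lambda\ge2d/(\varepsilon\mu^*)$.

The extensions of $\lambda\mu$ from $E$ to $\mathbb R^{m\times k}$ are the functions $\langle y,A\,\cdot\rangle$ with $\langle b,y\rangle=\lambda$. The norm of a linear function on a subspace is the least norm of its extensions. So one such $y$ satisfies $\|DF(f)-A^Ty\|_f^*\le1/9$ on the whole space; it is the Lagrange multiplier of the Newton system at $f$. Lemma 2.3(a), now applied on all of $R$, gives

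$$
h(y)\le\langle y,Af\rangle+2d\le\lambda\mu^*+2d.
$$

The point $y/\lambda$ is as required. □

**Remark 3.1.** The set $R$ contains flows that violate capacities. In a triangle with unit capacities, send $6/5$ along one edge and nothing along the others. Then $L(f)\succ0$, because $1-36/25+1/2>0$. Theorem 3.1 says that every such flow can be rerouted to a feasible flow with the same right-hand side.

## 4. The Dual Construction: Sums of Euclidean Norms

We now turn to the function $G$ in (1). The fixed points will cost only one unit of the barrier parameter, however many there are.

We need Schoenberg's embedding [16]. With $\sigma$ as in (5), define $\psi(a)\in L^2(d\sigma\,ds)$ for $a\in\mathbb R^k$ by

$$
\psi(a)(\xi,s)=\mathbf 1[\langle\xi,a\rangle>s]-\mathbf 1[\langle\xi,p_1\rangle>s].
$$

Then $\psi(p_1)=0$ and

$$
\|\psi(a)-\psi(a')\|^2=|a-a'|. \tag{6}
$$

Choose vectors $\omega_1,\dots,\omega_q\in\mathbb R^q$ with the same Gram matrix as $\psi(p_1),\dots,\psi(p_q)$, that is,

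$$
\langle\omega_l,\omega_{l'}\rangle=\tfrac12\big(|p_l-p_1|+|p_{l'}-p_1|-|p_l-p_{l'}|\big).
$$

They are found by one Cholesky factorization.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb R^n$. For an edge joining $x_i$ and $x_j$, put $\beta_e=\mathbf e_i-\mathbf e_j$ and $\eta_e=0$. For an edge joining $x_i$ and $p_l$, put $\beta_e=\mathbf e_i$ and $\eta_e=\omega_l$. By the connectivity assumption,

$$
\Lambda:=\sum_ew_e\beta_e\beta_e^T\succ0.
$$

For $C\in\mathbb R^{n\times q}$ and $X\in S^n$, define the affine functions

$$
r_e:=\beta_e^TX\beta_e-2\beta_e^TC\eta_e+|\eta_e|^2=\beta_e^T(X-CC^T)\beta_e+|C^T\beta_e-\eta_e|^2. \tag{7}
$$

**Theorem 4.1.** *The function*

$$
F_G(x,t,C,X):=-\log\det(X-CC^T)-\log\Big(2t-\sum_ew_e\Big(r_e+\frac{|z_e(x)|^2}{r_e}\Big)\Big)
$$

*is an $(n+1)$-barrier for the set where $X\succ CC^T$ and the argument of the last logarithm is positive. This set projects onto $\{(x,t):t>G(x)\}$. The minimum of $F_G$ over $C$ and $X$ is an optimal barrier for the latter set, with parameter $n+1$. The cone*

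$$
K_G:=\{(\tau,x,t):\tau>0,\ t>\tau G(x/\tau)\}
$$

*has a homogeneous lift of rank $n+2$ and none of smaller rank.*

We first isolate the dual Siegel step.

**Lemma 4.1.** *Let $P=V\cap S^N_{++}$, where $V$ is a linear subspace that meets $S^N_{++}$. Suppose that a group of congruences $Y\mapsto TYT^T$ acts transitively on $P$. Let $P$ have rank $\rho$, and let $F_P$ be a $\rho$-normal barrier that is invariant under this group up to additive constants. For nonzero $\alpha_1,\dots,\alpha_m\in\mathbb R^N$ and positive $w_e$, put $r_e=\alpha_e^TY\alpha_e$. Then*

$$
\Omega:=\Big\{(Y,z,t)\in P\times(\mathbb R^k)^m\times\mathbb R:\ 2t>\sum_ew_e\Big(r_e+\frac{|z_e|^2}{r_e}\Big)\Big\}
$$

*has a homogeneous lift of rank $\rho+1$ and the $(\rho+1)$-normal barrier*

$$
F_P(Y)-\log\Big(2t-\sum_ew_e\Big(r_e+\frac{|z_e|^2}{r_e}\Big)\Big). \tag{8}
$$

*Proof.* Let $K=P^*\subset V$. For $u,v\in\mathbb R^{N\times mk}$, define $B(u,v)\in V$ by

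$$
\langle B(u,v),Y\rangle=\operatorname{Tr}(u^TYv)\qquad\text{for all }Y\in V.
$$

Then $B(u,u)\in\overline K\setminus\{0\}$ for $u\ne0$. The adjoints $g$ of the given congruences act transitively on $K$, and $gB(u,v)=B(T^Tu,T^Tv)$. Thus $B$ is homogeneous, and $U(Y)u=Yu$. The barrier $F_K=F_P^*$ is $\rho$-normal and invariant up to constants, and $F_K^*=F_P$. By Theorem 2.1, the cone

$$
H=\{(Y,W,s):\ Y\in P,\ s>\operatorname{Tr}(W^TY^{-1}W)\}
$$

is homogeneous of rank $\rho+1$, with the normal barrier $F_P(Y)-\log(s-\operatorname{Tr}(W^TY^{-1}W))$.

Split $W$ into blocks $W_e\in\mathbb R^{N\times k}$. Define $\pi(Y,W,s)=(Y,z,t)$ by

$$
\sqrt{w_e}\,z_e=W_e^T\alpha_e,\qquad 2t=s+\sum_ew_er_e.
$$

For given $Y$ and $z_e$, the Cauchy-Schwarz inequality gives

$$
\operatorname{Tr}(W_e^TY^{-1}W_e)\ge w_e|z_e|^2/r_e,
$$

with equality at $W_e=\sqrt{w_e}\,Y\alpha_ez_e^T/r_e$. Hence $\pi H=\Omega$, and minimizing the barrier over the fibers gives (8).

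If $\pi$ vanishes at a point of $\overline H$, then $Y=0$ and $s=0$. Also $W=0$, because $\operatorname{Tr}(W^TW)\le s\operatorname{Tr}Y$ on $\overline H$. □

The proof of Theorem 4.1 follows.

*Proof.* Let $P$ be the cone of positive definite matrices of the form

$$
Y=\begin{pmatrix}\tau I_q&C^T\\C&X\end{pmatrix}.
$$

This is $M_{n,q}$ with $u=C^T$, so it has rank $n+1$. The congruences by

$$
T=\begin{pmatrix}aI_q&0\\T_{21}&T_{22}\end{pmatrix},\qquad a>0,\quad\det T_{22}\ne0,
$$

act transitively on $P$. They multiply $\tau$ by $a^2$ and act on $X-CC^T/\tau$ by congruence with $T_{22}$. So they change the barrier (3) only by constants.

Apply Lemma 4.1 with $\alpha_e=(-\eta_e,\beta_e)$. Restrict $\Omega$ to the subspace where $z_e=x_i-x_j$ or $z_e=x_i-\tau p_l$, according to the type of the edge. Since $\Lambda\succ0$, the point $x$ is determined by $\tau$ and $z$. We obtain a cone $\Omega'$ in the variables $(Y,x,t)$ with a homogeneous lift of rank $n+2$. At $\tau=1$ the weights $r_e$ are those of (7), and (8) becomes $F_G$. By Lemma 2.1, $F_G$ is an $(n+1)$-barrier.

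We claim that $\Omega'$ projects onto $K_G$. By homogeneity we may take $\tau=1$. Since $r+|z|^2/r\ge2|z|$, every point of $\Omega'$ satisfies $t>G(x)$.

Conversely, let $t>G(x)$. Choose orthonormal functions $\phi_1,\dots,\phi_q$ such that $\psi(p_l)=\sum_j(\omega_l)_j\phi_j$ for all $l$. This is possible because the Gram matrices agree and $L^2$ is infinite-dimensional. Let $Y_0$ be the Gram matrix of

$$
\phi_1,\dots,\phi_q,\ \psi(x_1),\dots,\psi(x_n).
$$

It is positive semidefinite, its upper left block is $I_q$, and (6) gives

$$
\alpha_e^TY_0\alpha_e=|z_e(x)|\qquad\text{for every edge }e.
$$

Adding $\delta I_n$ to its lower right block produces a point of $P$ with $r_e=|z_e|+\delta|\beta_e|^2$. Then $r_e+|z_e|^2/r_e\le2|z_e|+2\delta$, so we get a point of $\Omega'$ over $(1,x,t)$ for small $\delta>0$. This proves the claim.

Suppose next that $\tau$, $x$ and $t$ vanish at a point of $\overline{\Omega'}$. Then $C=0$, $X\succeq0$, and

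$$
0=2t\ge\sum_ew_er_e=\operatorname{Tr}(\Lambda X),
$$

so $X=0$. Therefore $K_G$ has a homogeneous lift of rank $n+2$, and the partial minimum of $F_G$ is an $(n+1)$-barrier for $\{t>G(x)\}$.

It remains to prove optimality. Consider the components of the graph induced on the free points. Each of them is adjacent to a fixed point. Place all free points of the component there, and call the resulting configuration $\bar x$. Fix a unit vector $\xi\in\mathbb R^k$ and restrict $G$ to $x_i=\bar x_i+s_i\xi$, $s\in\mathbb R^n$. The directional derivative of this restriction at $s=0$ is

$$
\sum_{e:\,z_e(\bar x)=0}w_e|\beta_e^Ts|+\text{a linear function of }s.
$$

By the choice of $\bar x$, the sum is a polyhedral norm on $\mathbb R^n$. Thus the epigraph of the restriction has a tangent cone in $\mathbb R^{n+1}$ that is polyhedral and contains no line. By Lemma 2.2, every barrier for $\{t>G(x)\}$ has parameter at least $n+1$. By Lemma 2.1, every homogeneous lift of $K_G$ has rank at least $n+2$. □

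The method also has an explicit starting point.

**Corollary 4.1.** *Let $x^0=(p_1,\dots,p_1)$ and $0<\varepsilon\le1/2$. Path following with $F_G$ finds a point $x$ with*

$$
G(x)\le\min G+\varepsilon\,G(x^0)
$$

*in $O(\sqrt n\log(n/\varepsilon))$ Newton steps. The implied constant is absolute.*

*Proof.* We may assume that $G(x^0)>0$. Put $\lambda_0=1/G(x^0)$, and write

$$
\Sigma=X-CC^T,\qquad J=\sum_ew_e\Big(r_e+\frac{|z_e|^2}{r_e}\Big),\qquad s=2t-J.
$$

By (7), $J\ge\operatorname{Tr}(\Lambda\Sigma)$. Hence

$$
\lambda_0t+F_G\ \ge\ \Big(\frac{\lambda_0s}2-\log s\Big)+\Big(\frac{\lambda_0}2\operatorname{Tr}(\Lambda\Sigma)-\log\det\Sigma\Big). \tag{9}
$$

The right-hand side is minimized at $s=2/\lambda_0$ and $\Sigma=2\Lambda^{-1}/\lambda_0$. Take these values, together with $C=0$ and $x=x^0$.

Since $|\eta_e|^2=|z_e(x^0)|$, we then have $r_e=\beta_e^T\Sigma\beta_e+|z_e(x^0)|$. It follows that $J\le\operatorname{Tr}(\Lambda\Sigma)+2G(x^0)$, so the two sides of (9) differ by at most 1 at this point. Lemma 2.3(c) now gives a $\lambda_0$-central point for the objective $t$. Increase $\lambda$ to $2(n+1)\lambda_0/\varepsilon$ by part (b), and apply part (a). □

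Lemma 4.1 also gives the counterpart of Theorem 3.2 for problem (D).

**Theorem 4.2.** *Let $A$ be totally unimodular, and put $r_e=a_e^TYa_e$. Then*

$$
-\log\det Y-\log\Big(2t-\sum_ew_e\Big(r_e+\frac{|y^Ta_e|^2}{r_e}\Big)\Big)
$$

*is a $(d+1)$-normal barrier in the variables $(Y,y,t)$, with $Y\succ0$. Its minimum over $Y$ is an optimal barrier for the cone $\{(y,t):t>h(y)\}$, with parameter $d+1$. This cone has a homogeneous lift of rank $d+1$.*

*Proof.* Apply Lemma 4.1 with $P=S^d_{++}$ and $\alpha_e=a_e$, and restrict to $z_e=y^Ta_e$. As before, $t>h(y)$ on this section. Conversely, Lemma 3.1 with $\kappa=1$ gives $Y_0\succeq0$ with $a_e^TY_0a_e=|y^Ta_e|$. If $t>h(y)$, then $Y=Y_0+\delta I$ is feasible for small $\delta>0$.

On the closure of the section, $t=0$ forces $\operatorname{Tr}(L(0)Y)=0$ and hence $Y=0$. So the projection meets the requirement of Definition 1.2. For optimality, restrict to matrices $y$ whose last $k-1$ columns vanish, and apply Lemma 2.2 at the origin of $\mathbb R^{d+1}$. □

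## 5. Some Examples

We illustrate the two constructions on four standard problems.

**Example 5.1.** *(Minimum cut)*

Consider a connected undirected graph with $n$ nodes, a source $s$ and a sink $s'$. Let $A$ be its oriented incidence matrix without the row of $s'$, and take $k=1$ and $b=\mathbf e_s$. Then $L(f)$ is the reduced Laplacian with edge weights $w_e-f_e^2/w_e$, some of which may be negative. By the matrix-tree theorem, the barrier of Theorem 3.1 is

$$
F(f)=-\log\sum_{\text{spanning trees }T}\ \prod_{e\in T}\Big(w_e-\frac{f_e^2}{w_e}\Big),
$$

and its parameter is $n-1$.

Corollary 3.1 gives potentials $y$ with $y_s=1$, $y_{s'}=0$ and $h(y)\le(1+\varepsilon)\mu^*$. The capacities of the cuts $\{i:y_i>\gamma\}$, averaged over $0<\gamma<1$, are at most $h(y)$. So one of these cuts is within a factor $1+\varepsilon$ of the minimum. The number of Newton steps is $O(\sqrt n\log(n/\varepsilon))$, independently of the number of edges and of the capacities.

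Directed graphs reduce to this case in a known way; see [22]. Replace an arc $(i,j)$ of capacity $w$ by undirected edges $\{s,j\}$, $\{i,j\}$ and $\{i,s'\}$ of capacity $w/2$ each, and discard loops. Every cut separating $s$ from $s'$ then gains half of the total capacity $W$. For integer capacities, $\varepsilon=1/(2W)$ yields an exact minimum directed cut in $O(\sqrt n\log(nW))$ Newton steps.

**Example 5.2.** *(Geometric median)*

Let $G(x)=\sum_{l=1}^qw_l|x-p_l|$ with $x\in\mathbb R^k$. The barrier of Theorem 4.1 is

$$
-\log(\gamma-|c|^2)-\log\Big(2t-\sum_{l=1}^qw_l\Big(r_l+\frac{|x-p_l|^2}{r_l}\Big)\Big),\qquad r_l=\gamma-2\langle c,\omega_l\rangle+|\omega_l|^2,
$$

with auxiliary variables $c\in\mathbb R^q$ and $\gamma\in\mathbb R$. Its parameter is 2 for all $q$ and $k$.

By the triangle inequality, the $w$-weighted average of the values $G(p_l)$ is at most $2\min G$. Number the points so that $G(p_1)$ is the smallest of these values. Corollary 4.1 then gives a $(1+\varepsilon)$-approximate median in $O(\log(1/\varepsilon))$ Newton steps.

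**Example 5.3.** *(Convex clustering)*

Given $c_1,\dots,c_n\in\mathbb R^k$ and positive weights $w_{ij}$, the clustering problem of [23] is

$$
\min_x\ \frac12\sum_i|x_i-c_i|^2+\sum_{i<j}w_{ij}|x_i-x_j|.
$$

The usual formulation has $n(n-1)/2$ second-order cones for the last sum. Apply Theorem 4.2 to the complete graph, with $d=n-1$ and the rows of $y$ equal to $x_i-x_n$. This handles the last sum with parameter $n$. The epigraph of the quadratic term adds 1, so the problem has a formulation with barrier parameter $n+1$ for every $k$.

**Example 5.4.** *(Small arc costs)*

Consider scalar flows in a directed graph with $n$ nodes, with finite lower and upper bounds on each arc. Suppose that the costs are integers with $0\le c_e<N^2$, and write $c_e=Nc_e'+c_e''$ with digits in $\{0,\dots,N-1\}$. Give every node $N$ outgoing and $N$ incoming copies. Let the arc $e=(i,j)$ run from the outgoing copy $c_e'$ of $i$ to the incoming copy $c_e''$ of $j$.

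The original net supplies and the total cost are linear functions of the net supplies in the new network. The feasible pairs of supplies and cost therefore form an affine image of a set $Z$ with $d\le2nN$. By Theorem 3.2, this set of pairs has a barrier with parameter at most $2nN$ in its affine hull. For bounded costs this is $O(n)$. We do not know whether a homogeneous lift of rank $O(n)$ exists for arbitrary costs.
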